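\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{\bfseries\Large Minimax Rates for Unsupervised Nonlinear Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
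\maketitle

\begin{abstract}
We determine how accurately $d$ independent sources can be recovered from $n$ i.i.d.\ observations of an unknown smooth nonlinear mixture, with no auxiliary variable and no structural restriction on the mixing. The unmixing map has H\"older smoothness $\alpha$, and the unknown source densities have H\"older exponent exactly $\beta\in(0,1)$ at every location and scale. For $\alpha\le1+\beta$ the sources are not identifiable. For $\alpha>1+\beta$, the minimax rate for any fixed quantile of the recovery error has three regimes. It is $n^{-\alpha/(2\alpha\beta+d)}$ if $\alpha\le d$. If $\alpha>d$, it is $n^{-2\alpha/(\alpha+4\alpha\beta+d)}$ for $\beta\le1/4$ and $n^{-3\alpha/((1+2\beta)(2\alpha+d))}$ for $\beta>1/4$. The upper and lower bounds match up to constants, apart from a logarithmic factor when $\alpha>d$ and $\beta=1/4$. In particular, sufficiently smooth mixtures can be separated faster than $n^{-1/2}$. The optimal estimator compares multiscale kernel embeddings of candidate sources.

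\medskip
\noindent\textbf{MSC2020 classes:} 62H25, 62G05, 62G20, 62C20, 68T05
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a random vector
\[
X=f(Z),\qquad Z=(Z_1,\dots,Z_d)\ \text{with independent coordinates},
\]
where neither the diffeomorphism $f$ nor the laws of the sources $Z_i$ are known. Nonlinear independent component analysis (ICA) asks for the sources, up to their order and a monotone transformation of each. It is the basic mathematical model of disentangled representation learning. The linear case is well understood. Identifiability rests on the Darmois--Skitovich theorem \cite{darmois,comon}, and under regularity conditions the unmixing matrix can be estimated efficiently at rate $n^{-1/2}$ \cite{chen}. In the nonlinear case, measure-preserving maps can entangle the sources without changing the law of $X$ \cite{hp,locatello}.

Most positive results avoid this obstruction in one of two ways. Some assume that an auxiliary variable modulates the sources \cite{hst,khemakhem}, and finite-sample bounds have been given in that setting \cite{jiang}. Others confine $f$ to a special class, such as post-nonlinear \cite{taleb}, conformal \cite{buchholz}, sparse \cite{zheng} or piecewise affine maps \cite{kivva}.

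The work closest to ours follows a third route, based on the fact that a smooth map cannot erase an irregularity of the latent density. Barin-Pacela et al.\ \cite{barin} show that axis-aligned discontinuities determine a quantisation of the factors under a general diffeomorphism. Manring and Huang \cite{manring} obtain identifiability for Laplace-like sources under real analytic mixing. Identifiability is a property of the population law, however, and does not say what a sample reveals. The distinction matters here, because the identifying information lies at the finest scales of a density that is itself unknown. To our knowledge, no minimax rate for source recovery was known when the mixing is only assumed smooth and there is no side information.

\paragraph{Contributions.}
We find this rate for sources that are uniformly rough of order $\beta\in(0,1)$, in every dimension and for every mixing smoothness $\alpha>1+\beta$ (Theorem~\ref{thm:main}). There is one transition at $\alpha=d$ and, beyond it, another at $\beta=1/4$. When $\alpha\le d$, not knowing the source densities costs nothing. When $\alpha>d$, the sources can be located much more finely than the scale $n^{-1/(1+2\beta)}$ down to which their densities can be learned. For the upper bound, we show that mixing lowers the norm of a multiscale kernel embedding by an amount that controls the recovery error (Proposition~\ref{prop:pop}). Differences of these norms can be estimated even at scales where the embeddings cannot (Proposition~\ref{prop:est}). For the lower bound, we construct a prior on rough densities whose marginal likelihood factorises exactly over locations and scales (Proposition~\ref{prop:kl}).

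\section{Background}

We write $\osc_Iq=\sup_Iq-\inf_Iq$, and $\avg_I$ for the average over an interval $I$. For $s>0$ and $k=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $k$ and the $(s-k)$-H\"older constant of those of order $k$. If $\|v\|_{C^\alpha(I)}\lesssim1$ and $|I|\le1$, Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{eq:interp}
\sup_I|v^{(k)}|\lesssim|I|^{-k}\Big(\sup_I|v|+|I|^\alpha\Big)\qquad\text{for integers }0\le k<\alpha .
\end{equation}
Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the model parameters $(d,\alpha,\beta,L)$ introduced below. The sample size $n$ is large, and $o(1)$ terms are uniform over the model.

\paragraph{Multiscale kernel embeddings.}
Let $\psi$ be the derivative of the five-fold convolution of $e^{-t}\mathbf 1_{[0,1]}(t)$. It is $C^2$, is supported in $[0,5]$ and has integral zero. Its Fourier transform vanishes only at the origin. Put $\psi_h(t)=h^{-1}\psi(t/h)$. Given a finite set of scales $\sH$ and a bounded weight $\chi\ge0$, we equip families of functions $F=(F_h)_{h\in\sH}$ with the Hilbert norm
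\[
\|F\|^2=\sum_{h\in\sH}\|F_h\|_h^2,\qquad\|F_h\|_h^2=h^{-2\beta}\int\chi(t)F_h(t)^2\,dt .
\]
The \emph{embedding} of a real random variable $U$ is the family $F_h(t)=\E\psi_h(t-U)$. This is the kernel mean embedding \cite{gretton} for the kernel $\sum_hh^{-2\beta}\int\chi(t)\psi_h(t-s)\psi_h(t-s')\,dt$.

\paragraph{Standard tools.}
We use the following results.
\begin{itemize}
\item \emph{Entropy} \cite{kt}. A bounded subset of $C^s$, on a ball of $\R^d$, has a $\delta$-net in the supremum norm whose log-cardinality is $O(\delta^{-d/s})$.
\item \emph{Minimum distance selection} \cite{yatracos}. Given laws $P_1,\dots,P_N$ and $n$ observations from $P$, one can select $\hat\jmath$ such that, with probability at least $1-2e^{-x}$,
$\mathrm{TV}(P_{\hat\jmath},P)\le3\min_j\mathrm{TV}(P_j,P)+C\sqrt{(\log N+x)/n}$.
\item \emph{Finner's inequality} \cite{finner}. Let $G_j\ge0$ be finitely many functions of independent random elements, each element entering at most $k$ of the $G_j$. Then $\E\prod_jG_j\le\prod_j(\E G_j^k)^{1/k}$.
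\item \emph{Fano's inequality for lists.} Let $a$ be uniform on a finite set $\mathcal A$, and let the data have law $Q_a$. For any law $Q_0$, a data-dependent list of at most $N_0<|\mathcal A|$ elements contains $a$ with probability at most $(\max_a\KL(Q_a\|Q_0)+\log2)/\log(|\mathcal A|/N_0)$.
\end{itemize}

\section{Source Separation by Multiscale Kernel Embedding}

Fix $d\ge2$, $\beta\in(0,1)$, $\alpha>1+\beta$ and $L>1$. Write $g=f^{-1}$ for the unmixing map. Our assumptions are:
\begin{itemize}
\item[\textbf{(A1)}] The sources are independent, with densities $p_i$ on $[0,1]$ such that $L^{-1}\le p_i\le L$ and
\[
L^{-1}|I|^\beta\le\osc_Ip_i\le L|I|^\beta\qquad\text{for every interval }I\subset[0,1].
\]
\item[\textbf{(A2)}] $g$ is a diffeomorphism of $\R^d$, and $|g(0)|$, $\|Dg\|_{C^{\alpha-1}}$ and $\sup\|(Dg)^{-1}\|$ are at most $L$.
\end{itemize}
Let $\Theta$ be the set of all such $\theta=(g,p)$, and let $P_\theta$ be the law of $X$. Its support $\Omega=f([0,1]^d)$ lies in a fixed ball $\mathbb B$. By the inverse function theorem, $\|Df\|_{C^{\alpha-1}}\lesssim1$.

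\begin{definition}
For $\tau\in(0,1)$ and measurable $\hat g:\R^d\to\R^d$, the \emph{recovery error} $\err_\tau(\hat g,\theta)$ is the infimum of those $\rho\ge0$ for which there are a permutation $\pi$ and monotone functions $\gamma_i:\R\to\R$ with
\[
P_\theta\Big\{x:\max_i|\gamma_i(\hat g_{\pi(i)}(x))-g_i(x)|>\rho\Big\}\le\tau .
\]
The minimax risk is $\mathfrak M_n(\tau)=\inf_{\hat g}\sup_{\theta\in\Theta}\E_\theta\err_\tau(\hat g,\theta)$, where $\hat g$ ranges over all possibly randomised estimators based on $n$ observations.
\end{definition}

Thus $\err_{1/2}$ is the median error made in recovering the sources of a new observation. Note that $\err_\tau\le1$. Define
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
n^{-\alpha/(2\alpha\beta+d)}&\text{if }\alpha\le d\quad\text{(regime I)},\\
n^{-2\alpha/(\alpha+4\alpha\beta+d)}&\text{if }\alpha>d,\ \beta\le1/4\quad\text{(regime II)},\\
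n^{-3\alpha/((1+2\beta)(2\alpha+d))}&\text{if }\alpha>d,\ \beta>1/4\quad\text{(regime III)}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $L\ge L_0(d,\alpha,\beta)$ and $\tau\in(0,1)$. There are constants $c_\tau,C_\tau>0$, depending only on $\tau$ and the model parameters, such that for all large $n$
\[
c_\tau r_n\le\mathfrak M_n(\tau)\le C_\tau r_n ,
\]
except that for $\alpha>d$ and $\beta=1/4$ the lower bound is $c_\tau r_n(\log n)^{-\alpha/(2\alpha+d)}$.
\end{theorem}

The three exponents come from one balance equation. Put
\begin{equation}\label{eq:info}
h_*=n^{-1/(1+2\beta)},\qquad w(h)=nh^{2\beta}\min\{1,nh^{1+2\beta}\},\qquad
\cI_n(\eta)=\sum_{h=2^{-j},\,j\ge0}w(h)\min\{1,\eta^2/h^2\}.
\end{equation}
Informally, $nh^{2\beta}$ is the information carried by the oscillations of a source at scale $h$. The second factor in $w(h)$ is the price of not knowing them, and it is paid only below $h_*$. Then $\cI_n(\eta)$ is the information about a displacement of size $\eta$, and the rate is found by equating it with the entropy $\eta^{-d/\alpha}$.

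\begin{remark}[The role of roughness]
Let $T$ apply to each source its distribution function. Let $\Phi$ be a smooth volume-preserving diffeomorphism that mixes coordinates and is the identity off the cube. Then $T^{-1}\circ\Phi\circ T$ preserves the law of $Z$; this is the construction of \cite{hp}. Since $T$ is $C^{1+\beta}$, the model is not identifiable when $\alpha\le1+\beta$ and $L$ is large. The construction can be localised to any rectangle on which two sources have smooth positive densities. Some form of nowhere-smoothness, as in (A1), is therefore unavoidable when the mixing is unrestricted.
\end{remark}

\begin{example}[Cascade densities]\label{ex:cascade}
Fix $b\in C_c^\infty(0,1)$ with integral zero and range $[-1,1]$, and a large power of two $Q$. For each $Q$-adic interval $I\subset[0,1]$, put $b_I(z)=\frac1{16}|I|^\beta b((z-\inf I)/|I|)$. For any signs $\sigma=(\sigma_I)$, the density
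\[
p_\sigma=G_\sigma/\|G_\sigma\|_{L^1},\qquad G_\sigma=\prod_I(1+\sigma_Ib_I),
\]
satisfies (A1), by Lemma~\ref{lem:cascade}. For two such sources with $\beta=1/2$, the rate is $n^{-1/2}$ at $\alpha=2$ and $n^{-3/5}$ at $\alpha=4$. The exponent tends to $3/4$ as $\alpha\to\infty$.
\end{example}

\subsection{The Estimator}

We look for functions $u$ that make the law of $u(X)$ as rough as possible, in the tradition of projection pursuit \cite{ft} and kernel ICA \cite{bj}. The first half of the sample gives a pilot estimate $\tilde\theta=(\tilde g,\tilde p)\in\Theta$, with support $\tilde\Omega$ and accuracy $\vartheta=n^{-\gamma}$ for a small $\gamma>0$ (Proposition~\ref{prop:pilot}). The second half is used to refine each coordinate $\tilde u$ of $\tilde g$ separately, as follows.

\paragraph{Scales and weights.}
Let $K\ge1$ be a constant to be chosen in terms of $\tau$. Constants do not depend on $K$, but the threshold for $n$ may. Set $h_0=Kr_n$ in regimes I and II, and $h_0=h_*$ in regime III. Put $\kappa=r_n^2/h_0^2+r_n^{-d/\alpha}/w(h_0)$. We have $w(r_n)=r_n^{-d/\alpha}$ in regimes I and II, and $r_n^{2+d/\alpha}=h_*^3$ in regime III. Since $w(h)/h^{2\beta}$ is nondecreasing,
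\begin{equation}\label{eq:kappa}
K^{-2}\le\kappa\le2K^{-2\beta}\quad\text{in regimes I and II},\qquad\kappa=2r_n^2/h_0^2=o(1)\quad\text{in regime III}.
\end{equation}
In all cases $\kappa\ge n^{-4}$. We take $\gamma$ small enough that $h_0\le\vartheta$, and use the scales $\sH=\{2^jh_0:j\ge0,\ 2^jh_0\le\sqrt\vartheta\}$. With $\ell=\log n$ and $T_0=[3/\ell,1-3/\ell]$, the weights are
\[
\bar\chi(t)=\max\big\{n^{-10},e^{-\ell^3\operatorname{dist}(t,T_0)}\big\},\qquad\chi=\bar\chi-n^{-10}.
\]
The weight $\chi$ discards the edges of the support. As $\log\bar\chi$ is $\ell^3$-Lipschitz, $\bar\chi$ changes by a bounded factor over distances $O(n^{-c})$. We use this fact freely.

\paragraph{Candidates.}
For large constants $R_1\le R_2$, let
\[
\cU_j=\big\{u:\|u\|_{C^\alpha(\mathbb B)}\le R_j,\ |u-\tilde u|\le R_j\vartheta\text{ on }\tilde\Omega\big\},\qquad j=1,2 .
\]
Let $\cN_j\subset\cU_j$ be an $r_n$-net in the supremum norm, with $\log|\cN_j|\lesssim r_n^{-d/\alpha}$. Write $F^u$ for the embedding of $u(X)$, and set
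\[
\cE(u)=\|F^u\|^2,\qquad\Lambda(s)=\min\{1,s^2/h_0^2\},\qquad\cD(u,u')=\E\big[\bar\chi(\tilde u(X))\,\Lambda(u(X)-u'(X))\big].
\]
Let $\hat\cD$ be the empirical version of $\cD$ on the second half of the sample.

\paragraph{Comparing two candidates.}
For $h\in\sH$, put $B_h=\lceil nh^{1+2\beta}\rceil$ and $\nu_h=n/(8B_h)$. Take a Poisson$(n/4)$ number of observations from the second half, which is possible except with probability $e^{-cn}$. Labelling them at random gives independent Poisson processes $\Pi_b^\pm$, $1\le b\le B_h$, each with intensity $\nu_hP_\theta$. For the intervals $J=[kh,(k+1)h)$, $k\in\mathbb Z$, define
\[
A_b^\pm(t)=\frac1{\nu_h}\sum_{x\in\Pi_b^\pm}\big(\psi_h(t-u'(x))\pm\psi_h(t-u(x))\big),\qquad
\xi_{h,b,J}=\frac{h^{-2\beta}}{B_h}\int_J\chi A_b^+A_b^- .
\]
The sum of all the $\xi_{h,b,J}$ is unbiased for $\cE(u')-\cE(u)$. We truncate its terms, as in robust mean estimation \cite{catoni}. With $[s]=\max\{-1,\min\{1,s\}\}$ and a small constant $\varepsilon\in(0,1)$, let
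\[
\mathfrak T(u,u')=\sum_{h\in\sH}\frac1{\lambda_h}\sum_{b,J}[\lambda_h\xi_{h,b,J}],\qquad\lambda_h=\varepsilon\,(h_0/h)^\beta\,w(h).
\]
The refined coordinate is chosen by a min--max rule of the kind used in $\rho$-estimation \cite{bbs}:
\begin{equation}\label{eq:estimator}
\hat u\in\operatorname*{arg\,min}_{u\in\cN_1}\ \max_{u'\in\cN_2}\big\{\mathfrak T(u,u')-c_0\hat\cD(u,u')\big\}.
\end{equation}
Here $c_0$ is the constant of Proposition~\ref{prop:pop}. The $d$ refined coordinates form $\hat g$.

\subsection{Theoretical Guarantees}

The pilot only needs to converge at some polynomial rate. This follows from a local, quantitative version of the finite-difference argument behind the Darmois--Skitovich theorem.

\begin{proposition}[Pilot]\label{prop:pilot}
For sufficiently small $\gamma>0$, there is an estimator $\tilde\theta$ with values in a finite subset of $\Theta$ such that the following holds with probability at least $1-e^{-n^c}$. The Hausdorff distance between $\Omega$ and $\tilde\Omega$ is at most $\vartheta$, and there is a permutation $\pi$ with $|\partial_j(\tilde g_{\pi(i)}\circ f)|\le\vartheta$ on $[0,1]^d$ for all $j\ne i$.
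\end{proposition}

In the next two results we condition on such a pilot, and take $\tilde u=\tilde g_{\pi(1)}$ without loss of generality. Let $Y=(Z_2,\dots,Z_d)$, let $F^{u|Y}$ be the embedding of the conditional law of $u(X)$ given $Y$, and put
\[
\cV(u)=\E\|F^{u|Y}-F^u\|^2 .
\]
This measures how much $u(X)$ depends on the other sources. It involves the unobserved $Y$, but its differences are close to those of $-\cE$.

\begin{proposition}[Separation]\label{prop:pop}
There are constants $R_1\le R_2$ and $c_0>0$ with the following properties.
\begin{enumerate}
\item For $u,u'\in\cU_2$, we have $\cE(u')-\cE(u)=\cV(u)-\cV(u')+o(1)(\cD(u,u')+\kappa)$.
\item Some $u_*\in\cN_1$ has $\cV(u_*)\lesssim\kappa$.
\item For each $u\in\cN_1$ there are $u'\in\cN_2$ and $\zeta\in C^1[0,1]$, with derivative at least $c$, such that $|u'-\zeta\circ g_1|\le r_n$ on $\Omega$, $\cV(u')\lesssim\kappa$, and $\cV(u)\ge4c_0\cD(u,u')-C\kappa$.
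\item For $u,u'\in\cU_2$ and $h\in\sH$, the density of $u(X)$ is at most $C$, $|F_h^u|\lesssim h^\beta$ on $\operatorname{supp}\chi$, and $\|F_h^{u'}-F_h^u\|_h^2\lesssim\cD(u,u')+\kappa$.
\end{enumerate}
Here $g_1$ is replaced by $1-g_1$ if $\tilde u\circ f$ is decreasing in $z_1$.
\end{proposition}

\begin{proposition}[Estimation]\label{prop:est}
With probability at least $1-e^{-n^c}$, all pairs $(u,u')\in\cN_1\times\cN_2$ satisfy
\[
|\mathfrak T(u,u')-\cE(u')+\cE(u)|\le C\varepsilon\,\cD(u,u')+C\kappa/\varepsilon,\qquad
|\hat\cD(u,u')-\cD(u,u')|\le\tfrac12\cD(u,u')+C\kappa .
\]
\end{proposition}

For the lower bound we use volume-preserving perturbations of the identity. Let $\Gamma(x)=\prod_ie^{-1/(x_i(1-x_i))}$ on $(0,1)^d$ and $\Gamma=0$ elsewhere. The field $V_0=(\partial_2\Gamma,-\partial_1\Gamma,0,\dots,0)$ is smooth and divergence free. Divide $[0,1]^d$ into $N=\varrho^{-d}$ cells $x_k+[0,\varrho]^d$, and put $\eta=\varrho^\alpha$. For $a\in[-1,1]^N$, let $g^a$ be the time-one flow of
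\[
V_a(x)=\eta\sum_ka_kV_0((x-x_k)/\varrho).
\]
On cell $k$, this map is a rescaled copy of the flow of $V_0$ at time $a_k\eta/\varrho$. Hence $\|D^j(g^a-\mathrm{id})\|_\infty\lesssim\varrho^{\alpha-j}$ for $j\le\lceil\alpha\rceil$. Its inverse is $g^{-a}$, so $g^a$ satisfies (A2) when $L\ge L_0$.

\begin{proposition}[Information]\label{prop:kl}
Let $\varrho\ge h_*$. There is a prior on $d$-tuples of cascade densities such that the resulting mixture laws $Q_a$ of the sample, under the unmixing maps $g^a$, satisfy $\KL(Q_a\|Q_0)\lesssim\cI_n(\eta)$ for all $a\in[-1,1]^N$.
\end{proposition}

\begin{remark}
If all signs of the cascade are fixed, the same proof gives $\KL\lesssim n\eta^{2\beta}$. The rate in regime I therefore cannot be improved even when the source densities are known. Rates faster than $n^{-1/2}$ are familiar from non-regular location models \cite{ih}, and a transition at smoothness $1/4$ is familiar from the estimation of quadratic functionals \cite{br}.
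\end{remark}

\paragraph{Limitations.}
The estimator searches exponentially large nets and uses the values of $(\alpha,\beta,L,\tau)$. We make no claim of computational efficiency or adaptivity. Our upper bound controls quantiles of the error, not its supremum. We do not close the logarithmic gap at $\beta=1/4$, and we do not treat $\beta\ge1$.

\appendix
\section{Proofs}
\subsection*{Proofs of main results}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Suppose that two unmixing maps are $s$-close in $C^1(\mathbb B)$ and that the source densities are $s$-close uniformly. Then the supports differ by a set of volume $O(s)$, and the densities of $X$ differ by $O(s^\beta)$ on their intersection. So the total variation entropy of the model is polynomial. Minimum distance selection over a net gives $\tilde\theta$ with $\epsilon:=\mathrm{TV}(P_\theta,P_{\tilde\theta})\le n^{-c}$, with the stated probability. A ball of radius $s\le1$ centred in either support has mass $\gtrsim s^d$ under the corresponding law. The Hausdorff distance is therefore $O(\epsilon^{1/d})$.

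Let $\phi=\tilde g\circ f$, and extend each $\log\tilde p_j$ continuously to $\R$ by constants. On the cube, define
\[
e(z)=\sum_i\log p_i(z_i)-\sum_j\log\tilde p_j(\phi_j(z))-\log|\det D\phi(z)| .
\]
This function is bounded and $\beta$-H\"older. Moreover, $|e|$ is at most $C$ times the absolute difference between the densities of $g(X)$ under $P_\theta$ and $P_{\tilde\theta}$. This includes points with $\phi(z)\notin[0,1]^d$, where the second density vanishes. Hence $\|e\|_{L^1}\lesssim\epsilon$, and so $\|e\|_\infty\lesssim\epsilon^{\beta/(\beta+d)}$.

Fix $z^0$ in the cube and an index $i$. Suppose that every row of $D\phi(z^0)$, with its $i$th entry deleted, has norm at least $\mu\in(0,1]$. For $1\le j\le d$, choose $v_j$ orthogonal to row $j$, with $i$th coordinate $1$ and $|v_j|\lesssim1/\mu$. Let $v_0$ be the $i$th basis vector. For $h\le c\mu$, take a subcube of side $Ch/\mu$ containing $z^0$. By Lemma~\ref{lem:blowup}(1), there is $z$ within $O(h)$ of its centre with $|\Delta_h^{d+1}\log p_i(z_i)|\gtrsim h^\beta$, where $\Delta$ denotes the forward difference.

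Apply $\Delta_{hv_0}\cdots\Delta_{hv_d}$ to $e$ at $z$. All evaluation points lie in the subcube if $C$ is large. The factor $\Delta_{hv_0}$ annihilates $\log p_k(z_k)$ for $k\ne i$. The factor $\Delta_{hv_j}$ annihilates $\log\tilde p_j\circ\phi_j$ once $\phi_j$ is replaced by its affine approximation at $z^0$. With $\bar\alpha=\min\{\alpha,2\}$, this replacement costs $O((h/\mu)^{\bar\alpha\beta})$, and the Jacobian term contributes $O((h/\mu)^{\bar\alpha-1})$. Thus
\[
h^\beta\lesssim\|e\|_\infty+(h/\mu)^{\beta'},\qquad\beta'=\min\{\bar\alpha\beta,\bar\alpha-1\}>\beta .
\]
Taking $h=c\mu^{\beta'/(\beta'-\beta)}$ with $c$ small absorbs the last term and gives $\mu\lesssim n^{-c}$.

So, for small $\gamma$, at every point and for every $i$ some row of $D\phi$ has all its entries outside column $i$ bounded by $\vartheta$. The rows have norm $\gtrsim1$, so no row serves two values of $i$. This defines a unique permutation at each point. The sets on which the various permutations occur are closed and disjoint. Since the cube is connected, only one occurs.
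\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
For $y\in[0,1]^{d-1}$, define the fibre $\zeta_y^u(z)=u(f(z,y))$, $z\in[0,1]$, and let $\zeta_0=\zeta_0^{\tilde u}$. By Proposition~\ref{prop:pilot}, all fibres of $\tilde u$ are within $C\vartheta$ of $\zeta_0$. After the reflection allowed in the statement, $\zeta_0'\asymp1$. Since $\tilde u(\tilde\Omega)=[0,1]$, the values $\zeta_0(0)$ and $\zeta_0(1)$ are within $C\vartheta$ of $0$ and $1$.

For Lipschitz functions, $O(\vartheta)$-closeness on $\Omega$ and on $\tilde\Omega$ are equivalent. Extend fibres to $\R$ with comparable $C^\alpha$ norm. We can then fix $R_1$ so that $\tilde u$ and $\zeta_0\circ g_1$ lie in $\cU_1$. Next we fix $R_2$ so that $\zeta_y^u\circ g_1\in\cU_2$ for all $u\in\cU_1$ and all $y$. Call $\zeta$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\zeta\|_{C^\alpha[0,1]}\le C_1,\qquad\|\zeta-\zeta_0\|_\infty\le C_1\vartheta ,
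\end{equation}
where $C_1$ is so large that all fibres of members of $\cU_2$ are admissible. By \eqref{eq:interp}, admissible functions have $\zeta'\asymp1$. Write $F^\zeta$ for the embedding of $\zeta(Z_1)$, and put
\begin{equation}\label{eq:D}
\omega=\bar\chi\circ\zeta_0,\qquad D(v)=\int_0^1\omega(z)\Lambda(v(z))\,dz .
\end{equation}
Independence of the sources gives $F^{u|Y}=F^{\zeta_Y^u}$. With $Y'$ an independent copy of $Y$,
\[
\cE(u)=\E\|F^{\zeta_Y^u}\|^2-\cV(u),\qquad
\cV(u)=\tfrac12\E\|F^{\zeta_Y^u}-F^{\zeta_{Y'}^u}\|^2,\qquad
\cD(u,u')\asymp\E D(\zeta_Y^u-\zeta_Y^{u'}).
\]
Claim (1) now follows from Lemma~\ref{lem:fibre}(1). Claim (4) follows by averaging over fibres, using \eqref{eq:Fbounds}, Lemma~\ref{lem:fibre}(2) and Jensen's inequality.

If $u\in\cU_2$ is within $r_n$ of a function of $g_1$, its fibres differ by at most $2r_n$. Summing Lemma~\ref{lem:fibre}(2) over the $O(\ell)$ scales then gives $\cV(u)\lesssim\kappa$. Applied to a net point near $\zeta_0\circ g_1$, this proves (2).

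For (3), Lemma~\ref{lem:fibre}(3) gives $\E D(\zeta_Y^u-\zeta_{Y'}^u)\lesssim\cV(u)+\kappa$. So some fibre $\zeta=\zeta_y^u$ has $\cD(u,\zeta\circ g_1)\lesssim\cV(u)+\kappa$. Let $u'\in\cN_2$ be within $r_n$ of $\zeta\circ g_1$. Then $\cV(u')\lesssim\kappa$. Since $\Lambda(s+t)\le2\Lambda(s)+2\Lambda(t)$ and $\Lambda(r_n)\le\kappa$, we also have $\cD(u,u')\lesssim\cV(u)+\kappa$. The constant in this last bound determines $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Fix $u,u'$ and $h$, and write $\cD=\cD(u,u')$. Note that $h^{2\beta}\le1/(\nu_hh)$. By Proposition~\ref{prop:pop}(4) and the variance formula for Poisson sums,
\[
\E A_b^+(t)^2\lesssim h^{2\beta}+\frac1{\nu_hh}\lesssim\frac1{\nu_hh},\qquad t\in\operatorname{supp}\chi .
\]
For $x\in\Omega$, we have $\int\chi(t)(\psi_h(t-u'(x))-\psi_h(t-u(x)))^2dt\lesssim h^{-1}\bar\chi(\tilde u(x))\Lambda(u(x)-u'(x))$. Hence
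\[
\int\chi\,\E(A_b^-)^2\lesssim h^{2\beta}(\cD+\kappa)+\frac{\cD}{\nu_hh}\lesssim\frac{\cD+\kappa}{\nu_hh}.
\]
By Cauchy--Schwarz on each $J$, and the independence of $A_b^+$ and $A_b^-$,
\[
\sum_{b,J}\E\xi_{h,b,J}^2\lesssim\frac{h^{1-4\beta}}{B_h}\cdot\frac{\cD+\kappa}{(\nu_hh)^2}\lesssim\frac{\cD+\kappa}{w(h)} .
\]

Partition $\mathbb B$ according to the values of $\lfloor u/h\rfloor$ and $\lfloor u'/h\rfloor$. The restrictions of the processes $\Pi_b^\pm$ to the parts are independent. Each restriction enters at most $12$ of the $\xi_{h,b,J}$, because $\psi$ is supported in $[0,5]$. Finner's inequality and the bound $e^{12[s]}\le1+12s+Cs^2$ give
\[
\E\exp\Big(\pm\sum_{b,J}[\lambda_h\xi_{h,b,J}]\Big)\le\exp\Big(\pm\lambda_h\sum_{b,J}\E\xi_{h,b,J}+C\lambda_h^2\,\frac{\cD+\kappa}{w(h)}\Big).
\]
So, with probability at least $1-2e^{-x}$, the error of $\mathfrak T$ at scale $h$ is at most
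\[
C\lambda_h\frac{\cD+\kappa}{w(h)}+\frac x{\lambda_h}\le\Big(\frac{h_0}h\Big)^\beta\Big(C\varepsilon(\cD+\kappa)+\frac x{\varepsilon w(h_0)}\Big),
\]
where we used $w(h)\ge(h/h_0)^{2\beta}w(h_0)$. Take $x=Cr_n^{-d/\alpha}$, so that $x/w(h_0)\lesssim\kappa$. A union bound over pairs and scales, followed by summation of the geometric series, proves the first claim. The second is Bernstein's inequality for variables in $[0,1]$, since $x/n\le x/w(h_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Work on the events of Propositions~\ref{prop:pilot} and~\ref{prop:est}, with $\varepsilon$ fixed so that $C\varepsilon\le c_0/4$. For every $u'\in\cN_2$, Proposition~\ref{prop:pop}(1,2) and $\cV(u')\ge0$ give
\[
\mathfrak T(u_*,u')-c_0\hat\cD(u_*,u')\le\big(c_0/4+o(1)-c_0/2\big)\cD(u_*,u')+C\kappa\le C\kappa .
\]
So the optimal value in \eqref{eq:estimator} is at most $C\kappa$. Let $u'$ and $\zeta$ be given by Proposition~\ref{prop:pop}(3) for $\hat u$. Then
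\[
C\kappa\ge\mathfrak T(\hat u,u')-c_0\hat\cD(\hat u,u')\ge\cV(\hat u)-3c_0\cD(\hat u,u')-C\kappa\ge c_0\cD(\hat u,u')-C\kappa .
\]
Hence $\cD(\hat u,\zeta\circ g_1)\lesssim\kappa$. We have $\bar\chi=1$ on $T_0$, and $P_\theta(\tilde u\notin T_0)\lesssim1/\ell$. By Markov's inequality and \eqref{eq:kappa}, in all three regimes,
\[
P_\theta\big(|\hat u-\zeta\circ g_1|>Kr_n\big)\lesssim\frac\kappa{\Lambda(Kr_n)}+\frac1\ell\lesssim K^{-2\beta}+\frac1\ell .
\]
Choose $K$ so that this probability is at most $\tau/d$ for large $n$. Extend $\zeta^{-1}$ to a monotone Lipschitz function $\gamma_1$ on $\R$. Outside the exceptional set, $|\gamma_1\circ\hat u-g_1|\lesssim Kr_n$. Doing this for all $d$ coordinates gives $\err_\tau(\hat g,\theta)\lesssim Kr_n$ with probability at least $1-Ce^{-n^c}$. Since $\err_\tau\le1$, the bound in expectation follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
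\emph{The prior.} Under a base measure, let $\sigma_I=1$ for $|I|>h_*$, and let the remaining signs be independent and uniform. Tilt this measure by $\|G_\sigma\|_{L^1}^n$, a device used for logistic Gaussian priors in \cite{lenk}. Draw the $d$ source densities independently from the tilted measure. The tilt cancels the normalising constants, so the latent sample $Z^1,\dots,Z^n$ has marginal density
\[
M(z^1,\dots,z^n)\propto\prod_{i=1}^d\prod_IM_I(z_i^1,\dots,z_i^n),\qquad
M_I(t_1,\dots,t_n)=\E_{\sigma_I}\prod_{k=1}^n(1+\sigma_Ib_I(t_k)).
\]
Here $\E_{\sigma_I}$ refers to the base measure. Since $\sum_I|\log M_I|\lesssim n$, sums and expectations may be interchanged below.

\emph{Symmetrisation.} As $g^a$ preserves volume, $\KL(Q_a\|Q_0)=\E[\log M(Z)-\log M(g^{-a}Z)]$, where the map acts on each observation. Add the nonnegative quantity $\KL(Q_{-a}\|Q_0)$ and condition on the product density $p$ of the sources. Let $q_s$ be the $i$th marginal of $p\circ g^{-sa}$, which is the density of $g^{sa}(Z^1)$. Writing $\Psi_I(q)=\int\log M_I\,dq^{\otimes n}$, we obtain
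\begin{equation}\label{eq:sym}
\KL(Q_a\|Q_0)\le\sup_p\sum_i\sum_I\delta_I,\qquad\delta_I=|\Psi_I(q_1)+\Psi_I(q_{-1})-2\Psi_I(q_0)| .
\end{equation}

\emph{Moments.} Fix $p$, $i$ and $I$. Put $h=|I|$ and $m_k(s)=\int b_I^kq_s$, for $k\ge1$ and $|s|\le1$. The functions $p\circ g^{-sa}$ and $q_s$ are uniformly bounded and $\beta$-H\"older. Also $\|(b_I^k)^{(j)}\|_\infty\lesssim8^{-k}h^{k\beta-j}$ for $j\le2$. Using $\int b_I=0$ when $k=1$, we get
\begin{equation}\label{eq:m0}
|m_k(s)|\lesssim8^{-k}h^{1+2\beta}.
\end{equation}
Regard $b_I$ as a function of $z_i$. Since $\dv V_a=0$,
\[
m_k'(s)=\int\dv(b_I^kV_a)\;p\circ g^{-sa},\qquad m_k''(s)=\int\dv\big((V_a\cdot\nabla b_I^k)V_a\big)\;p\circ g^{-sa}.
\]
Let $W$ be a smooth field supported in $\{z\in[0,1]^d:z_i\in I\}$, and let $\rho=\min\{h,\varrho\}$. Split $W$ by a partition of unity at scale $\rho$. The divergence of each piece has integral zero, so a constant may be subtracted from $p\circ g^{-sa}$ on its support. This gives $|\int\dv W\;p\circ g^{-sa}|\lesssim h\rho^\beta(\|W\|_\infty/\rho+\|DW\|_\infty)$. As $|V_a|\lesssim\eta$ and $|DV_a|\lesssim\eta/\varrho$,
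\begin{equation}\label{eq:m12}
|m_k'|\lesssim8^{-k}h^{1+\beta}\eta\rho^{\beta-1},\qquad|m_k''|\lesssim8^{-k}h^\beta\eta^2\rho^{\beta-1}.
\end{equation}
Put $d_k^\pm=m_k(\pm1)-m_k(0)$. For $h\le\varrho$, \eqref{eq:m0} and \eqref{eq:m12} yield
\begin{equation}\label{eq:dk}
|d_k^\pm|\lesssim8^{-k}h^{1+2\beta}\min\{1,\eta/h\},\qquad|d_k^++d_k^-|\lesssim8^{-k}h^{1+2\beta}\min\{1,\eta^2/h^2\}.
\end{equation}

\emph{Fixed signs.} If $h>h_*$, then $\Psi_I(q)=n\int\log(1+b_I)q$, so $\delta_I\le n\sum_k|d_k^++d_k^-|$. There are $1/h$ intervals of length $h$. By \eqref{eq:dk}, a level with $h_*<h\le\varrho$ contributes $O(w(h)\min\{1,\eta^2/h^2\})$ to \eqref{eq:sym}. By \eqref{eq:m12}, the levels $h>\varrho$ together contribute at most
\[
C\sum_{h>\varrho}nh^{\beta-1}\eta^2\varrho^{\beta-1}\lesssim w(\varrho)\eta^2/\varrho^2\lesssim\cI_n(\eta).
\]

\emph{Random signs.} Let $h\le h_*$, and put $S_j=\sum_{k>j}\operatorname{artanh}b_I(t_k)$ and $\mu_j=\tanh S_j$. Averaging over $\sigma_I=\pm1$ gives
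\begin{align*}
M_I(t_1,\dots,t_n)&=M_I(t_2,\dots,t_n)\big(1+\mu_1b_I(t_1)\big)\\
&=M_I(t_3,\dots,t_n)\big(1+\mu_2(b_I(t_1)+b_I(t_2))+b_I(t_1)b_I(t_2)\big).
\end{align*}
Expand $\Psi_I$ to second order along the segments from $q_0$ to $q_{\pm1}$. The differences $q_{\pm1}-q_0$ have integral zero. So the two linear terms add up to
\[
n\sum_{k\ge1}\frac{(-1)^{k+1}}k\,\E[\mu_1^k]\,(d_k^++d_k^-),
\]
where the $t_k$ are i.i.d.\ with density $q_0$. By \eqref{eq:m0} and $nh^{1+2\beta}\le1$, both $|\E S_1|$ and $\E S_1^2$ are $O(nh^{1+2\beta})$. Since $|\tanh s-s|\le s^2$ and $|\tanh s|\le\min\{1,|s|\}$, we get $|\E\mu_1^k|\lesssim nh^{1+2\beta}$ uniformly in $k\ge1$.

For $|\mu|\le1$, the function $\log(1+\mu(x+y)+xy)$ is analytic and uniformly bounded for complex $|x|,|y|\le1/4$. Its coefficient of $x^ky^l$ is thus $O(4^{k+l})$. Only terms with $k,l\ge1$ survive integration against $(q_{\pm1}-q_0)^{\otimes2}$. So the second-order remainders are $O(n^2(\sum_k4^k|d_k^\pm|)^2)$. By \eqref{eq:dk},
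\[
\delta_I\lesssim n^2h^{2+4\beta}\min\{1,\eta^2/h^2\}.
\]
The level $h$ again contributes $O(w(h)\min\{1,\eta^2/h^2\})$. Summing over levels completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Let $\underline r_n$ be the claimed lower rate. We first check that $\cI_n(\underline r_n)\lesssim\underline r_n^{-d/\alpha}$. Summing geometric series in \eqref{eq:info} gives $\cI_n(\eta)\lesssim n\eta^{2\beta}$ for every $\beta$, and
\[
\cI_n(\eta)\lesssim n^2\eta^{1+4\beta}\ \ (\beta<\tfrac14),\qquad
\cI_n(\eta)\lesssim n^2\eta^2\log(e/\eta)\ \ (\beta=\tfrac14),\qquad
\cI_n(\eta)\lesssim\eta^2h_*^{-3}\ \ (\beta>\tfrac14).
\]
Substituting \eqref{eq:rate} proves the claim. Choose an integer $1/\varrho$ such that $\eta=\varrho^\alpha\in[c_1\underline r_n/2,c_1\underline r_n]$, with $c_1$ small. In each regime $\underline r_n^{1/\alpha}/h_*\to\infty$, so $\varrho\ge h_*$. Since $\cI_n$ is nondecreasing, Proposition~\ref{prop:kl} gives $\KL(Q_a\|Q_0)\le Cc_1^{d/\alpha}N\le N/4$.

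Put $\lambda=(1-\tau)L^{-d}$ and $\epsilon=\lambda^2/4$. Take an integer $m$ with $m^\epsilon\ge2e$. At most $2^Nm^{(1-\epsilon)N}$ words of $\{1/m,2/m,\dots,1\}^N$ agree with a given word in $\epsilon N$ or more places. Greedy selection thus gives a set $\mathcal A$ of at least $e^N$ words, any two of which agree in fewer than $\epsilon N$ places.

Let $\rho=c_2\eta$. Say that $\hat g$ \emph{fits} $a$ if, for some $j$ and some monotone $\gamma_a$, the set
\[
E_a=\{x\in[0,1]^d:|\gamma_a(\hat g_j(x))-g_1^a(x)|\le\rho\}
\]
has volume at least $\lambda$. The density of $X$ is at most $L^d$. So $\err_\tau(\hat g,(g^a,p))<\rho$ implies that $\hat g$ fits $a$, whatever $p$ is. We show that, for small $c_2=c_2(\tau)$, any map fits at most $4d/\lambda$ words.

Suppose that $\hat g$ fits $a\ne a'$ with the same $j$ and the same direction of monotonicity. Then $\gamma_a-\gamma_{a'}$ is a $1$-Lipschitz function $\varphi$ of $\gamma_a+\gamma_{a'}$, and we extend $\varphi$ to $\R$. On $E_a\cap E_{a'}$,
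\begin{equation}\label{eq:overlap}
|g_1^a-g_1^{a'}-\varphi(g_1^a+g_1^{a'})|\le4\rho .
\end{equation}
Consider a cell with $a_k\ne a_k'$, in rescaled coordinates $(t,y)\in[0,1]\times[0,1]^{d-1}$. There $g_1^a+g_1^{a'}=2x_{k,1}+2\varrho t'$, where $t'\in[0,1]$ and $t'-t=O(\eta/\varrho)$ in $C^1$. Also
\[
g_1^a-g_1^{a'}=\eta(a_k-a_k')\,\partial_2\Gamma(t',y)+O(\eta^2/\varrho).
\]
Change variables to $(t',y)$. The fraction of the cell on which \eqref{eq:overlap} holds is at most
\[
2\int_0^1\sup_{x\in\R}\operatorname{vol}\{y:|\partial_2\Gamma(t',y)-x|\le s\}\,dt',\qquad s=m(4c_2+C\eta/\varrho).
\]
For $0<t'<1$, the function $\partial_2\Gamma(t',\cdot)$ is analytic and nonconstant on the open cube, so its level sets are null. By dominated convergence, the integral tends to zero with $s$. For small $c_2$ and large $n$, the fraction is therefore at most $\epsilon$. Adding the cells where $a_k=a_k'$ gives $\operatorname{vol}(E_a\cap E_{a'})\le2\epsilon=\lambda^2/2$.

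Suppose that $k$ subsets of the cube have volumes at least $\lambda$ and pairwise overlaps at most $\lambda^2/2$. By Cauchy--Schwarz, their total volume $v\ge k\lambda$ satisfies $v^2\le v+k^2\lambda^2/2\le v+v^2/2$. So $k\le2/\lambda$. There are $2d$ choices of $j$ and direction, which gives the bound $4d/\lambda$.

Now draw $a$ uniformly from $\mathcal A$ and $p$ from the prior. By Fano's inequality for lists, any estimator fits $a$ with probability at most $1/2$ for large $n$. Hence $\mathfrak M_n(\tau)\ge\rho/2$.
\end{proof}

\subsection*{Auxiliary results}

\begin{lemma}\label{lem:blowup}
Given $L'>1$, there are $A,c>0$, depending only on $(L',\beta,d)$, with the following property. Let $q$ be defined on an interval $I$ of length $Ah$, with $|J|^\beta/L'\le\osc_Jq\le L'|J|^\beta$ for all intervals $J\subset I$. Then:
\begin{enumerate}
\item $|\Delta_h^{d+1}q(t)|\ge ch^\beta$ for some $t$ in the middle third of $I$;
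\item $|(\psi_h*q)'(t)|\ge ch^{\beta-1}$ for some $t$ in the middle third of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim persists when $A$ is increased, so we may treat them separately. Suppose that one fails with $A=k$ and $c=1/k$ for all large $k$. Rescale the counterexamples to $h^{-\beta}(q(t_0+ht)-q(t_0))$, where $t_0$ is the midpoint of $I$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $q_\infty$ on $\R$ that obeys both oscillation bounds. In particular, $q_\infty$ is unbounded and grows sublinearly.

In case (1), $\Delta_1^{d+1}q_\infty=0$. Each sequence $k\mapsto q_\infty(t+k)$ is then a polynomial of sublinear growth, hence constant. So $q_\infty$ is periodic and bounded, a contradiction. In case (2), $\psi'*q_\infty=0$. The Fourier transform of the tempered distribution $q_\infty$ is then supported at the origin. So $q_\infty$ is a polynomial, hence constant, again a contradiction.
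\end{proof}

\begin{lemma}\label{lem:fibre}
Let $\zeta$ and $\tilde\zeta=\zeta+v$ be admissible in the sense of \eqref{eq:adm}, and let $\omega$ and $D$ be as in \eqref{eq:D}. Then:
\begin{enumerate}
\item $\big|\|F^{\tilde\zeta}\|^2-\|F^\zeta\|^2\big|\le o(1)(D(v)+\kappa)$;
\item $\|F_h^{\tilde\zeta}-F_h^\zeta\|_h^2\lesssim\int\omega\min\{1,v^2/h^2\}+n^{-c}(D(v)+\kappa)$ for each $h\in\sH$;
\item $\|F^{\tilde\zeta}-F^\zeta\|^2\ge cD(v)-o(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\alpha=\min\{\alpha,2\}$. The density of $\zeta(Z_1)$ is $q=(p_1/\zeta')\circ\zeta^{-1}$, and $F_h^\zeta=\psi_h*q$. The derivative $\zeta'\asymp1$ is H\"older of order $\bar\alpha-1>\beta$. So $\osc_Jq\asymp|J|^\beta$ for all intervals $J\subset\zeta([0,1])$ of length at most $c$. Since $\psi,\psi',\psi''$ have integral zero,
\begin{equation}\label{eq:Fbounds}
|(F_h^\zeta)^{(k)}|\lesssim h^{\beta-k}\quad\text{on }[1/\ell,1-1/\ell],\qquad k=0,1,2 .
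\end{equation}
Let $S=\zeta_0^{-1}([2/\ell,1-2/\ell])$. Every admissible $\zeta$ satisfies $\operatorname{supp}\chi\subset\zeta(S)\subset[1/\ell,1-1/\ell]$, and $\omega=n^{-10}$ off $S$. By \eqref{eq:interp}, $|v^{(k)}|\lesssim\vartheta^{1-k/\alpha}$ for integers $k<\alpha$.

\emph{Step 1: reparametrising transports the embedding.} For $z\in S$, put
\[
R_h(z)=h^{-\beta}\big|F_h^{\tilde\zeta}(\tilde\zeta(z))-F_h^\zeta(\zeta(z))\big|,\qquad I_z=[z-Ch,z+Ch].
\]
The functions $\zeta^s=\zeta+sv$, $s\in[0,1]$, are admissible, and
\[
F_h^{\zeta^s}(\zeta^s(z))=\int_{I_z}\psi_h(\zeta^s(z)-\zeta^s(x))(p_1(x)-p_1(z))\,dx+p_1(z)J_s,\qquad
J_s=\int_{I_z}\psi_h(\zeta^s(z)-\zeta^s(x))\,dx .
\]
On $I_z$ we have $|v(z)-v(x)|\lesssim h\avg_{I_z}|v'|$. So the $s$-derivative of the first integral is $O(h^\beta\avg_{I_z}|v'|)$. With $\iota=(\zeta^s)^{-1}$ and $t_0=\zeta^s(z)$, we have $J_s=\int\psi_h(t_0-t)\iota'(t)\,dt=O(h^{\bar\alpha-1})$. Therefore
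\begin{equation}\label{eq:crude}
R_h\lesssim\vartheta^{1-1/\alpha}+h^{\bar\alpha-1-\beta}\lesssim n^{-c}.
\end{equation}
If $\alpha>2$, we also differentiate $J_s$:
\[
\partial_sJ_s=\int\psi_h'(t_0-t)\,\big(v(z)-v(\iota(t))\big)\iota'(t)\,dt .
\]
On the support of the integrand, Taylor's formula gives
\[
\big(v(z)-v(\iota(t))\big)\iota'(t)=-v'(z)\iota'(t_0)^2(t-t_0)+O\big(h^2|v'(z)|+h^2\avg_{I_z}|v''|\big).
\]
The linear term contributes nothing because $\int\psi=0$, and $\int|\psi_h'|\lesssim1/h$. Hence
\begin{equation}\label{eq:fine}
R_h(z)\lesssim|v'(z)|+\avg_{I_z}(|v'|+|v''|)\qquad\text{if }\alpha>2 .
\end{equation}

\emph{Step 2: the remainders are negligible.} We claim that
\begin{equation}\label{eq:Xi}
\Xi:=\max_h\int_S\omega R_h+\int_0^1\omega(|v|+|v'|)+n^{-10}\lesssim n^{-c}(D(v)+\kappa).
\end{equation}
In regimes I and II, this follows from \eqref{eq:crude} and $\kappa\ge K^{-2}$, after decreasing $c$. In regime III we have $\alpha>d\ge2$. By \eqref{eq:fine} and Fubini's theorem, it suffices to bound $\int\omega\,G$, where $G=|v|+|v'|+|v''|$.

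Divide $[0,1]$ into intervals $J$ of length $\asymp r_n^{1/\alpha}$, and put $m_J=\sup_J|v|+r_n$. By \eqref{eq:interp}, $|v'|\lesssim m_J/|J|$ on $J$. So, if $\sup_J|v|\ge r_n$, then $|v|\ge m_J/4$ on a fixed fraction of $J$. In either case,
\[
\Lambda(m_J)\lesssim\avg_J\Lambda(v)+\kappa .
\]
If $m_J\ge h_0$, then $G\lesssim\vartheta^{1-2/\alpha}=\vartheta^{1-2/\alpha}\Lambda(m_J)$ on $J$. If $m_J<h_0$, then \eqref{eq:interp} and $h_0^3=r_n^{2+d/\alpha}$ give
\[
G\lesssim m_Jr_n^{-2/\alpha}\le h_0^2\,r_n^{-1-2/\alpha}\Lambda(m_J)=r_n^{(\alpha+2d-6)/(3\alpha)}\Lambda(m_J)\quad\text{on }J .
\]
The exponent is positive because $\alpha>d\ge2$. Integrating against $\omega$ and summing over $J$ proves \eqref{eq:Xi}.

\emph{Step 3: claims (1) and (2).} Write $\|F_h^\zeta\|_h^2=h^{-2\beta}\int_S\chi(\zeta)\,\zeta'\,(F_h^\zeta\circ\zeta)^2\,dz$, and likewise for $\tilde\zeta$. Comparing the three factors in turn, the two integrals differ by at most $C\int_S\omega(\ell^3|v|+|v'|+R_h)$. The sum over the $O(\ell)$ scales is $O(\ell^4\Xi)$, which proves (1).

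For $z\in S$, put $W_h(z)=h^{-\beta}|F_h^\zeta(\zeta(z)+v(z))-F_h^\zeta(\zeta(z))|$. By \eqref{eq:Fbounds}, $W_h\lesssim\min\{1,|v|/h\}$. At $t=\tilde\zeta(z)$, the quantity $h^{-\beta}|F_h^{\tilde\zeta}(t)-F_h^\zeta(t)|$ differs from $W_h(z)$ by at most $R_h(z)\lesssim1$. Changing variables gives
\begin{equation}\label{eq:W}
c\int_S\omega W_h^2-C\Xi\le\|F_h^{\tilde\zeta}-F_h^\zeta\|_h^2\le C\int_S\omega W_h^2+C\Xi .
\end{equation}
The right-hand inequality proves (2).

\emph{Step 4: claim (3).} Divide $S$ into intervals $I$ of length $\asymp h$, long enough for Lemma~\ref{lem:blowup}(2) to apply to $q$ inside $\zeta(I)$. That lemma and \eqref{eq:Fbounds} with $k=2$ give a constant $c_3>0$ and an interval $I'\subset I$ of length $\gtrsim h$ such that
\[
|(F_h^\zeta)'(\zeta(z)+s)|\gtrsim h^{\beta-1}\qquad\text{for }z\in I',\ |s|\le c_3h .
\]
So $W_h^2\gtrsim\mu(v/h)$ on $I'$, where $\mu(s)=\min\{|s|,(c_3-|s|)_+\}^2$. Since $\mu$ is Lipschitz, $\osc_I\mu(v/h)\lesssim h^{-1}\int_I|v'|$. Hence $\int_I\mu(v/h)\lesssim\int_I(W_h^2+|v'|)$. Summing over $I$ with the weight $\omega$ gives
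\[
\int_S\omega\,\mu(v/h)\lesssim\int_S\omega W_h^2+\Xi .
\]
Finally, $\sum_{h\in\sH}\mu(s/h)\gtrsim\Lambda(s)$ whenever $|s|\lesssim\vartheta$. Indeed, if $|s|\le c_3h_0/2$, the term $h=h_0$ suffices. Otherwise some $h\in\sH$ has $c_3/4<|s|/h\le c_3/2$. Summing over $h$ and using \eqref{eq:W}, we get $D(v)\lesssim\|F^{\tilde\zeta}-F^\zeta\|^2+\ell\,\Xi$. Now (3) follows from \eqref{eq:Xi}.
\end{proof}

\begin{lemma}\label{lem:cascade}
There are $Q$ and $L_0$, depending only on $\beta$ and $b$, such that every density of Example~\ref{ex:cascade} satisfies (A1) for all $L\ge L_0$.
\end{lemma}

\begin{proof}
Write $\log G_\sigma=\sum_hl_h$, where $l_h=\sum_{|I|=h}\log(1+\sigma_Ib_I)$ and $h=Q^{-j}$. Then $|l_h|\le Ch^\beta$ and $|l_h'|\le Ch^{\beta-1}$, with $C$ independent of $Q$. So $\log G_\sigma$ is bounded and $\beta$-H\"older, uniformly in $\sigma$.

Any interval $J\subset[0,1]$ contains a $Q$-adic interval $I$ of length $h\ge|J|/(2Q)$, and $\osc_Il_h\ge h^\beta/8$. The other levels together oscillate on $I$ by at most $Ch^\beta\sum_{k\ge1}(Q^{-k(1-\beta)}+Q^{-k\beta})$. For large $Q$ this is below $h^\beta/16$. Hence $\osc_J\log G_\sigma\gtrsim|J|^\beta$. Exponentiating and normalising changes only the constants.
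\end{proof}

\end{document}
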